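\documentclass{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newcommand{\fs}{\mathop{\mathfrak{fs}}}
\newcommand{\arcsinh}{\mathop{\mathrm{arcsinh}}}
\newcommand{\hyp}{{}_{2}F_{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{\textbf{On the spectral representation of Fisher-Snedecor diffusion: an elementary proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the spectral representation of the transition density of the Fisher-Snedecor diffusion, due to Avram, Leonenko and \v{S}uvak. We compare the function $(1+y)^{-s}$ with the continuous part of its presumed expansion. A beta integral shows that all but finitely many of their Taylor coefficients agree, and the polynomial left over is the discrete part. It\^o's formula and the Weierstrass theorem then give the density. No Green's function, residue calculus or spectral theory is used. The proof covers the even values of $\alpha$ excluded from the original theorem, and corrects a constant in its statement.

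\bigskip

\noindent\textbf{Key words.} Beta integral, Diffusion process, Fisher-Snedecor polynomials, Jacobi transform, Transition density.

\bigskip

\noindent\textbf{Mathematics Subject Classification (2020):} 33C05, 33C47, 60J35, 60J60.

\section{Introduction}

{\bf Historical background.}
Diffusions whose drift is linear and whose squared diffusion coefficient is quadratic have invariant laws of Pearson type. Wong \cite{Wong} expanded several of their transition densities in eigenfunctions, and Forman and S\o rensen \cite{FS} developed their statistical theory. For the member of this family with Fisher-Snedecor invariant law, the expansion was obtained by Avram, Leonenko and \v{S}uvak (\cite{ALS}, Theorem 4.1; see also \cite{ALS2}). It consists of a finite sum over orthogonal polynomials and an integral over Gauss hypergeometric functions. It was later applied to fractional diffusions in \cite{LPSS}.

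\medskip

{\bf Earlier proofs.}
The proof in \cite{ALS} inverts the Green's function along a Bromwich contour. It uses four solutions of the hypergeometric equation, their connection formulas, a Wronskian, residues, the jump across a cut, and asymptotics of $\hyp$ for large complex parameters.

The underlying expansion is the Jacobi, or index hypergeometric, transform, which goes back to Weyl. Its theory offers two other routes. The first proves that the generator is self-adjoint and applies the spectral theorem through Stone's formula. A concise account, including the polynomials, is given by Neretin (\cite{Ner2}, Section 3). This removes the large arcs, but still needs the resolvent, its jump and its residues. The second, due to Koornwinder \cite{Koo1}, reduces the transform to the Fourier transform by fractional integrals. The discrete terms then come from residues, as in Flensted-Jensen (\cite{FJ}, Appendix 1); see the survey \cite{Koo2} and, for higher rank, \cite{HOS}. On either route one must still pass from the transform to the law of the diffusion.

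\medskip

{\bf The present approach and its sources.}
To find the law of a nonnegative random variable $Y$, it suffices to find $E[(1+Y)^{-s}]$ for $s=1,2,\ldots$. So we need no general expansion theorem, only the expansion of the functions $(1+y)^{-s}$. We verify it by differentiating at $y=0$. Only the solution regular at the origin appears, and the norms of the polynomials are never computed.

The closest earlier work is that of Koornwinder \cite{Koo3} and Neretin (\cite{Ner1}, Lemma 1.1 and Section 2.1; \cite{Ner2}, Sections 2.3 and 2.4). They compute the transform of $(1+y)^{-s}$ and deduce the beta integral of de Branges \cite{dB} and Wilson \cite{Wil} from the Plancherel theorem. We argue in the opposite direction, starting from the three-parameter form of that integral. The other tools are also known. The bounds come from Sonin's monotone function (\cite{Sze}, Section 7.31), and the eigenfunction martingales are those of Kessler and S\o rensen \cite{KS}. The evaluation of beta integrals by a recurrence in a parameter is a familiar method (see Miller \cite{Mil}). What we have not seen elsewhere is the resulting proof, in which the discrete spectrum appears as a polynomial remainder.

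\medskip

{\bf Contents and main results.}
Section 2 fixes notation and Section 3 contains the one probabilistic fact that we need. Section 4 gives the expansion of negative powers (Proposition \ref{prop}) and the spectral representation (Theorem \ref{main}). Appendix A treats the polynomials, and Appendix B proves the two integral formulas used in Section 4. Besides It\^o calculus and basic analysis, we take for granted only standard properties of the gamma function and three textbook formulas for $\hyp$, stated in Appendix B.

\section{Fisher-Snedecor distribution and notation}

Let $\alpha\geq 1$, $\beta>2$ and $\theta>0$ (for $0<\alpha<1$ see Remark \ref{small}), and put
\[
a=\frac{\alpha}{2},\qquad \rho=\frac{\beta}{4},\qquad \kappa=\frac{2\theta}{\beta-2}.
\]
The Fisher-Snedecor density with $\alpha$ and $\beta$ degrees of freedom is
\begin{equation}\label{w}
\fs(x)=\frac{\alpha}{\beta}\,w\Big(\frac{\alpha x}{\beta}\Big),\qquad\text{where}\quad
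w(y)=\frac{y^{a-1}(1+y)^{-a-2\rho}}{B(a,2\rho)},\quad y>0.
\end{equation}
Note that $w(y)=O(y^{-2\rho-1})$ at infinity. We write $\langle f,g\rangle=\int_0^\infty fgw\,dy$ whenever this integral converges absolutely, and $(z)_n=z(z+1)\cdots(z+n-1)$. The letter $n$ always denotes a nonnegative integer.

\section{The diffusion process}

The Fisher-Snedecor diffusion started at $x_0\geq0$ is the nonnegative solution of
\begin{equation}\label{sde}
dX_t=-\theta\Big(X_t-\frac{\beta}{\beta-2}\Big)dt+\sqrt{\frac{4\theta}{\alpha(\beta-2)}X_t(\alpha X_t+\beta)}\;dW_t,\qquad X_0=x_0.
\end{equation}
The rescaled process $Y_t=(\alpha/\beta)X_{t/\kappa}$ starts at $y_0=\alpha x_0/\beta$. It has drift $a+(1-2\rho)y$ and diffusion coefficient $\sqrt{2y(1+y)}$, so its generator is
\begin{equation}\label{L}
Lf=y(1+y)f''+\big(a+(1-2\rho)y\big)f'=\frac{1}{w}\big(y(1+y)wf'\big)'.
\end{equation}

\begin{lem}\label{mart}
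If $u\in C^2[0,\infty)$ has at most polynomial growth and $Lu=-\mu u$, then $E[u(Y_t)]=e^{-\mu t}u(y_0)$.
\end{lem}

\begin{proof}
The drift and the diffusion coefficient grow at most linearly, so $\sup_{r\leq t}Y_r$ has finite moments of all orders (\cite{KaSh}, Problem 5.3.15). By It\^o's formula, $e^{\mu r}u(Y_r)$ is a local martingale. Its absolute value has an integrable supremum over $[0,t]$, so it is a martingale.
\end{proof}

\section{Spectral representation of the transition density}

\subsection{Solutions of the Sturm-Liouville equation}

We use two families of eigenfunctions of $L$. The first consists of polynomials $P_n$ of degree $n$, for $n<\rho$, which satisfy (see Appendix A)
\begin{equation}\label{P}
LP_n=-n(2\rho-n)P_n,\qquad \langle P_m,P_n\rangle=\delta_{mn}.
\end{equation}
The second consists of the functions
\[
\varphi_k(y)=\hyp(-\rho+ik,-\rho-ik;a;-y),\qquad k>0,
\]
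which are real and analytic on $(-1,\infty)$. The hypergeometric equation and series give
\begin{equation}\label{phi}
L\varphi_k=-(\rho^2+k^2)\varphi_k,\qquad
\varphi_k^{(n)}(0)=\frac{(-1)^n}{(a)_n}\left|\frac{\Gamma(n-\rho+ik)}{\Gamma(-\rho+ik)}\right|^2 .
\end{equation}
Each $\varphi_k^{(n)}(0)$ is a polynomial in $k$.

\begin{lem}\label{bounds}
There is a constant $K=K(a,\rho)$ such that, for all $k>0$ and $y\geq0$,
\begin{itemize}
\item[(i)] $|\varphi_k^{(n)}(y)|\leq|\varphi_k^{(n)}(0)|$ whenever $n\geq\rho$,
\item[(ii)] $|\varphi_k(y)|\leq K(1+k)(1+y)^{\rho}\log(2+y)$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose that $u$ is real and smooth on $[0,\infty)$ and that
\[
y(1+y)u''+(c_0+c_1y)u'+Vu=0,
\]
where $c_0\geq\frac12$, $c_1\geq1$, $V>0$ and $V'\leq0$. Then $S=y(1+y)(u')^2+Vu^2$ satisfies
\begin{equation}\label{sonin}
S'=\big(1-2c_0+2(1-c_1)y\big)(u')^2+V'u^2\leq0,
\end{equation}
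and so $S(y)\leq V(0)u(0)^2$.

(i) Differentiating the equation in \eqref{phi} $n$ times, we see that this applies to $u=\varphi_k^{(n)}$, with $c_0=a+n$, $c_1=1+2(n-\rho)$ and the constant $V=(n-\rho)^2+k^2$. Hence $u(y)^2\leq u(0)^2$.

(ii) It also applies to $u=(1+y)^{-\rho}\varphi_k$, with $c_0=a$, $c_1=1$ and $V=k^2+\rho(a+\rho)/(1+y)$. Here $u(0)=1$, so $y(1+y)(u')^2\leq V(0)$. Integration gives $|u(y)|\leq1+2\sqrt{V(0)}\,\arcsinh\sqrt{y}$.
\end{proof}

\subsection{Expansion of negative powers}

Put $e_s(y)=(1+y)^{-s}$. The following two classical integrals are proved in Appendix B. For $s>-\rho$ and $k>0$,
\begin{equation}\label{transform}
\langle e_s,\varphi_k\rangle=\frac{\Gamma(a)}{B(a,2\rho)}\,\frac{|\Gamma(s+\rho+ik)|^2}{\Gamma(s)\Gamma(s+a+2\rho)}.
\end{equation}
For $b\geq0$, $c\geq\frac12$ and $d>0$,
\begin{equation}\label{beta}
\frac{1}{2\pi}\int_0^\infty\left|\frac{\Gamma(b+ik)\Gamma(c+ik)\Gamma(d+ik)}{\Gamma(2ik)}\right|^2dk=\Gamma(b+c)\Gamma(b+d)\Gamma(c+d).
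\end{equation}
Since $1/\Gamma(s)$ vanishes at $s=0,-1,-2,\ldots$, formula \eqref{transform} shows that $\varphi_k$ is orthogonal to $(1+y)^n$ for $n<\rho$. Therefore
\begin{equation}\label{orth}
\langle P_n,\varphi_k\rangle=0,\qquad n<\rho.
\end{equation}

Define the weight
\begin{equation}\label{nu}
\nu(k)=\frac{B(a,2\rho)}{2\pi\,\Gamma(a)^2}\left|\frac{\Gamma(-\rho+ik)\Gamma(a+\rho+ik)}{\Gamma(2ik)}\right|^2,\qquad k>0.
\end{equation}
It is bounded near $0$, because the numerator has at most a simple pole there. By Stirling's formula it grows at most polynomially.

\begin{prop}\label{prop}
For all $s>0$ and $y\geq0$,
\begin{equation}\label{expansion}
e_s(y)=\sum_{n<\rho}\langle e_s,P_n\rangle P_n(y)+\int_0^\infty\langle e_s,\varphi_k\rangle\,\varphi_k(y)\,\nu(k)\,dk.
\end{equation}
\end{prop}

\begin{proof}
Denote the integral by $g(y)$. The factor $\langle e_s,\varphi_k\rangle\nu(k)$ is positive, bounded and exponentially decreasing at infinity. By Lemma \ref{bounds}(i) and Taylor's formula, each derivative of $\varphi_k$ is bounded by a polynomial in $k$, locally uniformly in $y$. So $g$ is smooth on $[0,\infty)$ and can be differentiated under the integral sign.

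Let $n\geq\rho$. By \eqref{phi}, differentiating $n$ times at $y=0$ replaces $\Gamma(-\rho+ik)$ in \eqref{nu} by $\Gamma(n-\rho+ik)$ and contributes the factor $(-1)^n/(a)_n$. Hence \eqref{beta}, with $(b,c,d)=(n-\rho,\,a+\rho,\,s+\rho)$, gives
\[
g^{(n)}(0)=\frac{(-1)^n}{(a)_n}\,\frac{\Gamma(a+n)\Gamma(s+n)\Gamma(s+a+2\rho)}{\Gamma(a)\Gamma(s)\Gamma(s+a+2\rho)}=(-1)^n(s)_n=e_s^{(n)}(0).
\]
The sign of $\varphi_k^{(n)}(0)$ does not depend on $k$, so Lemma \ref{bounds}(i) also gives $|g^{(n)}(y)|\leq|g^{(n)}(0)|=(s)_n$ for all $y\geq0$. Since $(s)_n\delta^n/n!\to0$ for $0<\delta<1$, Taylor's formula shows that $g$ is real analytic on $[0,\infty)$.

Thus $e_s-g$ is real analytic on $[0,\infty)$, and its derivatives of all orders $n\geq\rho$ vanish at $0$. It is therefore a polynomial of degree less than $\rho$, and
\[
e_s-g=\sum_{n<\rho}\langle e_s-g,P_n\rangle P_n .
\]
Finally, $\langle g,P_n\rangle=0$ by \eqref{orth} and Fubini's theorem. The latter applies by Lemma \ref{bounds}(ii), because $(1+y)^{n+\rho}\log(2+y)\,w(y)$ is integrable for $n<\rho$.
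\end{proof}

\subsection{The transition density}

We state the result in the notation of \cite{ALS}. The normalized Fisher-Snedecor polynomials are $F_n(x)=P_n(\alpha x/\beta)$, and
\[
\lambda_n=\frac{\theta\,n(\beta-2n)}{\beta-2},\qquad \Lambda=\frac{\theta\beta^2}{8(\beta-2)},\qquad
k(\lambda)=\sqrt{\frac{\lambda(\beta-2)}{2\theta}-\frac{\beta^2}{16}},
\]
\[
f_1(x,-\lambda)=\hyp\Big(-\frac{\beta}{4}+ik(\lambda),-\frac{\beta}{4}-ik(\lambda);\frac{\alpha}{2};-\frac{\alpha}{\beta}\,x\Big),\qquad\lambda>\Lambda.
\]

\begin{thm}\label{main}
Let $\alpha\geq1$, $\beta>2$ and $\theta>0$. For every $x_0\geq0$ and $t>0$, the solution $X_t$ of \eqref{sde} has the density
\[
p(x;x_0,t)=p_d(x;x_0,t)+p_c(x;x_0,t),\qquad x>0,
\]
where
\begin{equation}\label{pd}
p_d(x;x_0,t)=\fs(x)\sum_{0\leq n<\beta/4}e^{-\lambda_nt}F_n(x_0)F_n(x)
\end{equation}
and
\begin{multline}\label{pc}
p_c(x;x_0,t)=\fs(x)\,\frac{\beta-2}{2\theta}\,\frac{1}{\pi}\int_\Lambda^\infty e^{-\lambda t}\,k(\lambda)\,f_1(x_0,-\lambda)f_1(x,-\lambda)\\
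\times\left|\frac{B^{\frac12}\big(\frac{\alpha}{2},\frac{\beta}{2}\big)\,\Gamma\big(-\frac{\beta}{4}+ik(\lambda)\big)\,\Gamma\big(\frac{\alpha}{2}+\frac{\beta}{4}+ik(\lambda)\big)}{\Gamma\big(\frac{\alpha}{2}\big)\,\Gamma\big(1+2ik(\lambda)\big)}\right|^2d\lambda.
\end{multline}
The integral converges absolutely, and $p$ is jointly continuous in $(x,x_0,t)$.
\end{thm}

\begin{proof}
Put
\[
q_t(y)=\sum_{n<\rho}e^{-n(2\rho-n)t}P_n(y_0)P_n(y)+\int_0^\infty e^{-(\rho^2+k^2)t}\varphi_k(y_0)\varphi_k(y)\,\nu(k)\,dk.
\]
By Lemma \ref{bounds}(ii), the integral converges absolutely, $q_t(y)$ is jointly continuous in $(y,y_0,t)$, and $q_tw$ is integrable.

Set $y=Y_t$ in \eqref{expansion} and take expectations. Lemma \ref{mart} gives
\begin{align*}
E[e_s(Y_t)]&=\sum_{n<\rho}e^{-n(2\rho-n)t}P_n(y_0)\langle e_s,P_n\rangle\\
&\quad+\int_0^\infty e^{-(\rho^2+k^2)t}\varphi_k(y_0)\langle e_s,\varphi_k\rangle\,\nu(k)\,dk=\langle e_s,q_t\rangle.
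\end{align*}
Both uses of Fubini's theorem are justified by Lemma \ref{bounds}(ii), which shows that $E|\varphi_k(Y_t)|$ and $\langle e_s,|\varphi_k|\rangle$ are $O(1+k)$.

The finite signed measure $P(Y_t\in dy)-q_t(y)w(y)\,dy$ thus annihilates $e_1,e_2,\ldots$. By the Weierstrass theorem in the variable $1/(1+y)$, their span is dense in $C_0[0,\infty)$. Hence $Y_t$ has density $q_tw$, and $X_t$ has density $\fs(x)\,q_{\kappa t}(\alpha x/\beta)$.

The sum in this expression is \eqref{pd}, since $\kappa n(2\rho-n)=\lambda_n$. In the integral we substitute $\lambda=\kappa(\rho^2+k^2)$. As $|\Gamma(1+2ik)|=2k|\Gamma(2ik)|$, we have
\[
\frac{dk}{2\pi|\Gamma(2ik)|^2}=\frac{1}{\kappa\pi}\,\frac{k\,d\lambda}{|\Gamma(1+2ik)|^2},
\]
which gives \eqref{pc}.
\end{proof}

\begin{rem}
Theorem 4.1 of \cite{ALS} assumes $\alpha>2$ and $\alpha\notin\{4,6,\ldots\}$. The second restriction comes from a solution that is singular at $0$, which we never use. The formula printed there needs two corrections.

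First, it lacks the factor $(\beta-2)/(2\theta)$ in \eqref{pc}, as does the version quoted in \cite{LPSS}, Section 4.4. The omission can be seen by scaling: $p$ and $p_d$ depend on $\theta$ and $t$ only through $\theta t$, whereas the integral in \eqref{pc} is $\theta$ times a function of $\theta t$. The factor is still present, inside the speed density, in the jump of the Green's function computed in \cite{ALS}.

Second, the sum there runs up to $\lfloor\beta/4\rfloor$. If $\beta/4$ is an integer, its last term must be read as zero, because a polynomial of degree $\beta/4$ is not square integrable with respect to $\fs$. The corresponding residue in \cite{ALS} does vanish.
\end{rem}

\begin{rem}\label{small}
The theorem also holds for $0<\alpha<1$. The assumption $\alpha\geq1$ was used only in Lemma \ref{bounds}(ii), since in part (i) we have $n\geq1$. For $0<\alpha<1$, part (i) and Taylor's formula bound $\varphi_k$ and $\varphi_k'$ on $[0,1]$ by a polynomial in $k$. For $u=(1+y)^{-\rho}\varphi_k$, the identity in \eqref{sonin} gives $S'\leq(u')^2\leq S/(y(1+y))$, whence $S(y)\leq2S(1)$ for $y\geq1$. So (ii) holds with $1+k$ replaced by a fixed power of $1+k$, and this suffices everywhere above.
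\end{rem}

\bigskip

\begin{center}
\textbf{Appendix A}

\textbf{Fisher-Snedecor Polynomials}
\end{center}

For $n<\rho$, the polynomial $\hyp(-n,n-2\rho;a;-y)$ has degree exactly $n$, because $(n-2\rho)_n\neq0$. It is square integrable with respect to $w$. Let $P_n$ be a real multiple of it with norm one; the sign plays no role. By \eqref{ode} below, $LP_n=-\mu_nP_n$, where the numbers $\mu_n=n(2\rho-n)$, $n<\rho$, are distinct. For $m,n<\rho$, \eqref{L} gives
\[
(\mu_n-\mu_m)\langle P_m,P_n\rangle=\Big[y(1+y)\,w\,(P_m'P_n-P_mP_n')\Big]_0^\infty=0,
\]
since the bracket is $O(y^a)$ at zero and $O(y^{m+n-2\rho})$ at infinity. This proves \eqref{P}.

\bigskip

\begin{center}
\textbf{Appendix B}

\textbf{Gauss Hypergeometric Functions and Two Integrals}
\end{center}

\textbf{B.1. Standard formulas}

The following facts can be found in \cite{AAR}, Chapters 1 and 2. The function $u(y)=\hyp(p,q;r;-y)$ satisfies
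\begin{equation}\label{ode}
y(1+y)u''+\big(r+(p+q+1)y\big)u'+pq\,u=0. \tag{B.1}
\end{equation}
Pfaff's transformation and Gauss's sum are
\begin{equation}\label{pfaff}
\hyp(p,q;r;-y)=(1+y)^{-p}\,\hyp\Big(p,r-q;r;\frac{y}{1+y}\Big), \tag{B.2}
\end{equation}
\begin{equation}\label{gauss}
\hyp(p,q;r;1)=\frac{\Gamma(r)\Gamma(r-p-q)}{\Gamma(r-p)\Gamma(r-q)},\qquad\mathrm{Re}(r-p-q)>0. \tag{B.3}
\end{equation}
For $k,d>0$, the reflection and product formulas for the gamma function give
\begin{equation}\label{gamma}
\frac{1}{|\Gamma(2ik)|^2}=\frac{2k\sinh(2\pi k)}{\pi},\qquad
\frac{\Gamma(d)^2}{|\Gamma(d+ik)|^2}=\prod_{j\geq0}\Big(1+\frac{k^2}{(d+j)^2}\Big). \tag{B.4}
\end{equation}
Stirling's formula gives $\Gamma(d+z)\sim d^{z}\Gamma(d)$ as $d\to\infty$. It also gives $|\Gamma(x+ik)|^2\sim2\pi|k|^{2x-1}e^{-\pi|k|}$ as $|k|\to\infty$, uniformly for bounded real $x$.

\medskip

\textbf{B.2. Proof of formula \eqref{transform}}

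Put $v=y/(1+y)$ and $z=s+\rho+ik$. By \eqref{pfaff} and termwise integration,
\begin{align*}
B(a,2\rho)\langle e_s,\varphi_k\rangle&=\int_0^1v^{a-1}(1-v)^{z-1}\,\hyp(-\rho+ik,a+\rho+ik;a;v)\,dv\\
&=B(a,z)\,\hyp(-\rho+ik,a+\rho+ik;a+z;1).
\end{align*}
Termwise integration is allowed because the $j$-th coefficient of the series is $O(1/j)$ and $B(a+j,s+\rho)=O(j^{-s-\rho})$. By \eqref{gauss}, the last expression equals $\Gamma(a)\Gamma(z)\Gamma(\bar z)/\big(\Gamma(s+a+2\rho)\Gamma(s)\big)$. \qed

\medskip

\textbf{B.3. Proof of formula \eqref{beta}}

Fix $b$ and $c$. Let $I(d)$ be the left side of \eqref{beta} and $H(k)$ its integrand. We find a recurrence for $I$ and then let $d\to\infty$.

The function
\[
T(z)=\sin(2\pi z)\prod_{x=b,c,d}\Gamma(x+1+z)\Gamma(x-z)
\]
is holomorphic on the strip $-\frac12\leq\mathrm{Re}\,z\leq0$. (If $b=0$, the sine cancels the simple pole at $0$.) It decreases exponentially there, by Stirling's formula. Since $T(-1-z)=-T(z)$, its integral along $\mathrm{Re}\,z=-\frac12$ is zero. By Cauchy's theorem, so is its integral along $\mathrm{Re}\,z=0$. From $\Gamma(x+1+ik)=(x+ik)\Gamma(x+ik)$ and \eqref{gamma} we get
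\[
T(ik)+T(-ik)=\pi\,(k^2-bc-bd-cd)\,H(k).
\]
Hence $\int_0^\infty k^2H\,dk=(bc+bd+cd)\int_0^\infty H\,dk$, and
\[
I(d+1)=\frac{1}{2\pi}\int_0^\infty(d^2+k^2)H(k)\,dk=(b+d)(c+d)\,I(d).
\]
So $I(d)/\big(\Gamma(b+d)\Gamma(c+d)\big)$ has period one. Put $\sigma=b+c\geq\frac12$. As $\Gamma(b+d)\Gamma(c+d)\sim d^{\sigma}\Gamma(d)^2$, it remains to show that $I(d)/\big(d^\sigma\Gamma(d)^2\big)\to\Gamma(\sigma)$ as $d\to\infty$.

The function $h(k)=|\Gamma(b+ik)\Gamma(c+ik)/\Gamma(2ik)|^2$ is bounded near $0$, and $h(k)\sim4\pi k^{2\sigma-1}$ at infinity. Substituting $k=v\sqrt d$ and using \eqref{gamma}, we obtain
\[
\frac{I(d)}{d^\sigma\Gamma(d)^2}=\frac{1}{2\pi}\int_0^\infty\frac{h(v\sqrt d)}{d^{\sigma-1/2}}\,\prod_{j\geq0}\Big(1+\frac{v^2d}{(d+j)^2}\Big)^{-1}dv.
\]
The first factor tends to $4\pi v^{2\sigma-1}$ and is $O\big((1+v)^{2\sigma-1}\big)$, uniformly in $d\geq1$. The product tends to $e^{-v^2}$, because the terms $v^2d/(d+j)^2$ are at most $v^2/d$ and their sum tends to $v^2$. Keeping only the factors with $j\leq d$, we bound the product by
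\[
\Big(1+\frac{v^2}{4d}\Big)^{-d}\leq\Big(1+\frac{v^2}{4(\sigma+1)}\Big)^{-\sigma-1},\qquad d\geq\sigma+1.
\]
By dominated convergence, the limit is $2\int_0^\infty v^{2\sigma-1}e^{-v^2}dv=\Gamma(\sigma)$. \qed

\begin{thebibliography}{99}

\bibitem{AAR} G. E. Andrews, R. Askey and R. Roy, \emph{Special Functions}, Cambridge University Press, 1999.

\bibitem{ALS} F. Avram, N. N. Leonenko and N. \v{S}uvak, On spectral properties and statistical analysis of Fisher-Snedecor diffusion, arXiv:1007.4909 (2010).

\bibitem{ALS2} F. Avram, N. N. Leonenko and N. \v{S}uvak, Spectral representation of transition density of Fisher-Snedecor diffusion, \emph{Stochastics} 85 (2013), 346--369.

\bibitem{dB} L. de Branges, Tensor product spaces, \emph{J. Math. Anal. Appl.} 38 (1972), 109--148.

\bibitem{FJ} M. Flensted-Jensen, Spherical functions on a simply connected semisimple Lie group II, \emph{Math. Ann.} 228 (1977), 65--92.

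\bibitem{FS} J. L. Forman and M. S\o rensen, The Pearson diffusions: a class of statistically tractable diffusion processes, \emph{Scand. J. Statist.} 35 (2008), 438--465.

\bibitem{HOS} T. Honda, H. Oda and N. Shimeno, Inversion formula for the hypergeometric Fourier transform associated with a root system of type $BC$, arXiv:2007.08281 (2020).

\bibitem{KaSh} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{KS} M. Kessler and M. S\o rensen, Estimating equations based on eigenfunctions for a discretely observed diffusion process, \emph{Bernoulli} 5 (1999), 299--314.

\bibitem{Koo1} T. H. Koornwinder, A new proof of a Paley-Wiener type theorem for the Jacobi transform, \emph{Ark. Mat.} 13 (1975), 145--159.

\bibitem{Koo2} T. H. Koornwinder, Jacobi functions and analysis on noncompact semisimple Lie groups, in \emph{Special Functions: Group Theoretical Aspects and Applications}, Reidel, 1984, 1--85.

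\bibitem{Koo3} T. H. Koornwinder, Special orthogonal polynomial systems mapped onto each other by the Fourier-Jacobi transform, in \emph{Polyn\^omes orthogonaux et applications}, Lecture Notes in Math. 1171, Springer, 1985, 174--183.

\bibitem{LPSS} N. N. Leonenko, I. Papi\'c, A. Sikorskii and N. \v{S}uvak, Heavy-tailed fractional Pearson diffusions, arXiv:1707.01116 (2017).

\bibitem{Mil} W. Miller, Jr., A note on Wilson polynomials, \emph{SIAM J. Math. Anal.} 18 (1987), 1221--1226.

\bibitem{Ner1} Yu. A. Neretin, Beta-integrals and finite orthogonal systems of Wilson polynomials, arXiv:math/0206199 (2002).

\bibitem{Ner2} Yu. A. Neretin, Index hypergeometric integral transform, arXiv:1208.3342 (2012).

\bibitem{Sze} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Wil} J. A. Wilson, Some hypergeometric orthogonal polynomials, \emph{SIAM J. Math. Anal.} 11 (1980), 690--701.

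\bibitem{Wong} E. Wong, The construction of a class of stationary Markoff processes, \emph{Proc. Sympos. Appl. Math.} 16, American Mathematical Society, 1964, 264--276.

\end{thebibliography}

\end{document}
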